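\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Kt}{K_{\mathrm{time}}}
\newcommand{\Kc}{K_{\mathrm{calls}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Running time and model calls in near-optimal control of smooth hybrid-input systems with dwell-time constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of computing an $\eps$-optimal input for a sampled nonlinear system driven by a continuous command and by a mode with a minimum dwell time. The horizon is fixed, the data have $r\ge2$ derivatives bounded in Euclidean operator norm, and the input enters through a fixed number of known features. We give a deterministic planner that runs in time $\exp(\tilde O(\eps^{-1/(2r)}))$, times a polynomial in the state dimension and the sampling rate, and makes $\exp(\tilde O(\eps^{-2/(r(2r+1))}))$ model calls. Neither exponent can be lowered uniformly in the dimension and the sampling rate. For model calls this is unconditional, and for running time it assumes the exponential time hypothesis. The worst-case effect of a dwell time $\tau$ follows, up to logarithmic factors in the exponents. With a continuous input it has no effect. Without one, it replaces each power of $\eps$ by the minimum of that power and $1/\tau$.
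\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the relation between computation and near-optimality for hybrid-input systems, in which a continuous command acts together with a discrete mode and the mode must be kept for a minimum dwell time. Lal, Mor\u{a}rescu, Daafouz and Bu\c{s}oniu \cite{lal} addressed this problem with optimistic planning, building on \cite{hren,busoniu}. They measure computation in model calls, need only Lipschitz data, and obtain rates that do not involve the state dimension. Their rates suggest that a longer dwell time makes planning easier. They are not accompanied by lower bounds, however, and for a sampled plant their worst-case budget is exponential in the sampling rate. We ask what planning really costs when the dimension is large and the sampling is fast, and how much of that cost a dwell time removes.

Dynamic programming on a grid is exponential in the dimension \cite{chow}; see \cite{bellman} for recent query bounds for discrete-time Lipschitz models. One can instead search over inputs held constant on blocks of length $h$, as the max-plus method of \cite{mceneaney} does with the mode. The cost is then exponential in $1/h$. Rounding arguments bound the loss by $O(h)$, also under dwell-time constraints \cite{sager,zeile}, and higher orders are known under further conditions \cite{veliov}. Held inputs cannot go beyond order two, as the system $\dot x=\pm1$ with reward $-x^2$ shows. Schemes based on iterated integrals of the input avoid this barrier \cite{gruene,krastanov}. For $C^r$ data they have order $r$, so enumerating the integrals would lead to a cost of about $\exp(\eps^{-1/r})$. We are not aware of a better dimension-free bound.

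We consider sampled systems with $C^r$ data, $r\ge2$, on a fixed horizon. The input enters through a fixed number of known features, which covers any dependence on the mode and polynomial dependence on the continuous command. Our first contribution (C1) is a planner of order $2r$, up to a logarithm. It is polynomial in the dimension and the sampling rate, and the remaining factor in its running time is $\exp(\tilde O(\eps^{-1/(2r)}))$. Here $\tilde O$ hides powers of $\log(1/\eps)$.

The second contribution (C2) is a dimension-free bound on the metric entropy of the reachable set. It implies that the same planner makes only $\exp(\tilde O(\eps^{-2/(r(2r+1))}))$ model calls. For $r=2$, the two exponents are $1/4$ and $1/5$. Both bounds extend to infinite-horizon discounted problems whose flows are uniformly Lipschitz.

Finally, (C3) we prove matching lower bounds. The one for model calls is unconditional and allows randomization. The one for running time assumes the exponential time hypothesis (ETH). Under ETH, counting model calls therefore understates the computation by a superpolynomial amount, for every $r\ge2$. The bounds also give the worst-case effect of the dwell time $\tau$. With a continuous input, it changes neither exponent. Without one, and up to logarithmic factors, it starts saving time at $\tau\approx\eps^{1/(2r)}$, and it starts saving model calls only at the larger value $\tau\approx\eps^{2/(r(2r+1))}$.

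Several ingredients are classical. We use the Chen--Fliess expansion \cite{fliess}, the doubling of order by an adjoint correction \cite{pierce}, and the tabulation of local models \cite{pope}. The search combines exhaustive sampling \cite{arora,barman} with a tracking rule of Blackwell type \cite{blackwell}. The entropy bound uses Maurey's empirical method \cite{pisier}, and the order $r+1/2$ behind it is familiar from randomized ODE solvers \cite{heinrich}. The lower bounds use hidden bumps \cite{nemirovski} and the hardness of bilinear maximization over the cube \cite{alon}. The key new step is a partition of the admissible inputs into few classes. On each class the value is, to order $2r$, a quadratic function of independently chosen paths in small graphs.

Section~\ref{sec:prelim} states the problem and Section~\ref{sec:algo} presents the planner. Section~\ref{sec:analysis} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conc} concludes.

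\section{Preliminaries}\label{sec:prelim}
The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x,u)=\sum_{i=1}^{\ell}\phi_i(u)\,g_i(x),\qquad x(0)=0\in\R^m,
\end{equation}
with input $u=(c,d)\in[0,1]\times\{0,\dots,p\}$, $p\ge1$. The input is held over sampling periods of length $1/N$, where $N$ is an integer. It is \emph{admissible} if consecutive changes of $d$ are at least $\Delta$ samples apart, so the dwell time is $\tau=\Delta/N$. For an integer horizon $T\ge1$, the value of an input is
\[
v(u)=\psi(x(T)).
\]
Running rewards and discounting are included by adding states. Let $v^*_\Delta$ be the supremum of $v$ over admissible inputs. An admissible $u$ is \emph{$\eps$-optimal} if $v(u)\ge v^*_\Delta-\eps$. We write $\Phi^u_{s,t}$ for the flow from time $s$ to time $t$. Vectors carry the Euclidean norm, and derivatives the induced multilinear operator norm.

\begin{assumption}\label{ass}
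(i) The $g_i$ and $\psi$ are $C^r$ for an integer $r\ge2$, and $\psi(0)=0$. The $g_i$, and the derivatives of orders $1,\dots,r$ of the $g_i$ and of $\psi$, are bounded by $L$ on $\R^m$.\\
(ii) The features $\phi_i$ take values in $[-1,1]$, are $L$-Lipschitz in $c$, and are known and computable in polynomial time.\\
(iii) For every admissible $u$ and $0\le s\le t\le T$, the map $\Phi^u_{s,t}$ is $\Gamma$-Lipschitz.
\end{assumption}

The features need not be smooth, so input saturations and dead zones are allowed. Item (iii) follows from (i) and (ii) with $\Gamma=\exp(\ell LT)$. It is thus no restriction on a fixed horizon, and we state it only to treat long horizons.

We distinguish the \emph{hybrid} case, which is the general one, from the \emph{switched} case, in which the features do not depend on $c$ and we fix $c=0$. The number of decisions per unit time is
\begin{equation}\label{eq:nu}
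\nu=N\ \text{ (hybrid)},\qquad \nu=\lceil N/\Delta\rceil\ \text{ (switched)}.
\end{equation}

A \emph{model call} at a rational point returns the partial derivatives of order less than $r$ of the $g_i$ and $\psi$, to a requested number of bits. By finite differences, it can be replaced with $O(m^{r-1})$ plain evaluations. \emph{Running time} counts bit operations. The planner knows the constants in Assumption~\ref{ass}.

Up to the end of Section~\ref{sec:analysis}, the letter $C$ and the constants in $O(\cdot)$ depend on $r,\ell,p,L$, and polynomially on $T$ and $\Gamma$. They never depend on $m$, $N$ or $\Delta$. The letter $C_0$ denotes constants that are also independent of $T$ and $\Gamma$.

We often use the following consequence of (iii). If $u$ is admissible, $\tilde x(0)=0$ and $|\dot{\tilde x}-f(\tilde x,u)|\le\delta$, then
\begin{equation}\label{eq:pert}
|\tilde x(t)-x(t)|\le\Gamma T\delta .
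\end{equation}
To see this, differentiate $s\mapsto\Phi^u_{s,t}(\tilde x(s))$. Similarly, jumps added to a trajectory move it by at most $\Gamma$ times their total size.

The next lemma removes the dependence on $N$. Let $1/\eta\ge2$ be an integer. Split the samples into consecutive \emph{groups} of size
\[
n_g=\begin{cases}\lceil\eta^2N\rceil&\text{if }\Delta\le\eta^2N,\\ \lceil\eta^3N\rceil&\text{otherwise,}\end{cases}
\]
the last group being possibly shorter. There are at most $T\eta^{-3}+1$ groups. Let $\U$ be the set of admissible inputs that are constant on each group and have $c\in\eta\mathbb Z$.

\begin{lemma}\label{lem:finite}
For every admissible $u$ there is $u'\in\U$ whose trajectory stays within $O(\eta)$ of that of $u$. Moreover, $\log|\U|\le C\nu\log(1/\eta)$.
\end{lemma}
\begin{proof}
We modify $u$ in three steps, each of which changes the primitive of $\phi(u)$ by $O(\eta)$ uniformly in time. First, round $c$ to $\eta\mathbb Z$.

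Second, if $\Delta>\eta^2N$, lengthen each run of constant mode to a multiple of $n_g$ samples by repeating its last input, and truncate at $T$. This adds a duration less than $\eta^3$ to each of at most $T\eta^{-2}+2$ runs.

Third, on each group independently, replace the input by its value at a uniformly random sample of that group. Nothing changes if $n_g=1$. Otherwise groups last at most $2\eta^2$, and the change of the primitive at group boundaries is a martingale of total variance $O(\eta^2)$. By Doob's inequality, some outcome changes the primitive by $O(\eta)$.

The result $u'$ is admissible. Indeed, in the first case $n_g\ge\Delta$, and in the second the runs were only lengthened. Put $q(t)=\int_0^t(\phi(u')-\phi(u))$ and let $x'$ be the trajectory of $u'$. Then $\tilde x=x'-\sum_iq_ig_i(x')$ satisfies $\dot{\tilde x}=f(\tilde x,u)+O(\eta)$, and \eqref{eq:pert} proves the first claim.

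For the count, a hybrid input has $TN$ samples with $O(1/\eta)$ possible values each. A switched input has at most $T\nu+2$ runs, each specified by a mode and a starting group.
\end{proof}

\section{Guess-and-track planning with a dwell-time constraint}\label{sec:algo}
The planner has one parameter $h$, where $1/h$ is an integer and $h\le1/C$ for a large enough $C$. Set $\eta=h^{2r+1}$ and $k=T/h$. \emph{Block} $j$ is the interval $[jh,(j+1)h]$, for $0\le j<k$. The group boundaries and the multiples of $\eta$ cut the blocks into \emph{cells}, whose total number is $n_c\le h^{-C_0}$.

The planner (a) reads the model through a cache, (b) sorts the inputs in $\U$ into classes, (c) builds a quadratic objective on each class, and (d) maximizes it approximately. Inputs are not held constant on blocks.

\smallskip\noindent\textit{(a) Model cache:} When a value or a first derivative is needed at $x$, the planner looks for a stored point within distance $h^2$ of $x$. If there is none, it calls the model at $x$ and stores the answer. It then uses the stored Taylor polynomial of degree $r-1$. Values are obtained with error $O(h^{2r})$, and first derivatives with error $O(h^{2r-2})=O(h^r)$. By \eqref{eq:pert}, Euler's method on the cells gives the trajectory and the value of any $u\in\U$ with error $O(h^{2r})$.

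\smallskip\noindent\textit{(b) Patterns:} The inputs in $\U$ are the paths of a layered graph with one layer per cell boundary. A node records the latest input and the time of the latest switch, if any. An edge specifies the input on the next cell. This graph enforces the dwell-time constraint, which needs no further treatment.

On block $j$, define the iterated integrals
\[
S_\emptyset=1,\qquad S_{wi}(t)=\int_{jh}^tS_w(s)\,\phi_i(u(s))\,ds
\]
for words of length at most $2r$ in the letters $1,\dots,\ell$. Their number depends only on $r$ and $\ell$. Across a cell, the vector $S$ is updated by a linear map determined by the input and the duration. The products of these maps within a block have norm $O(1)$. Round each coordinate to a multiple of $\eta/n_c$ after every update. The resulting vector $\tilde S$ satisfies $\tilde S=S+O(\eta)$. Adding $\tilde S$ to the nodes gives, for each block, a layered graph with at most $h^{-C_0}$ edges.

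The \emph{pattern} of $u\in\U$ is the list of the $k$ nodes at which its paths through these graphs end. There are at most $h^{-C_0k}$ patterns. The inputs with a given pattern form a product
\[
\U_0\times\dots\times\U_{k-1},
\]
where $\U_j$ is the set of paths between two fixed nodes of the $j$th graph. The planner goes through all patterns with a nonempty product. For each of them it discards the edges that lie on no path in any $\U_j$, and then performs stages (c) and (d).

\smallskip\noindent\textit{(c) Edge labels:} Pick any input $\bar u$ with the current pattern, and let $\bar x_j$ be its state at time $jh$. Write $\Phi_j^u=\Phi^u_{jh,(j+1)h}$ and
\begin{gather*}
J_j=D\Phi_j^{\bar u}(\bar x_j),\qquad G_{j,i}=J_{j-1}\cdots J_i,\\
\pi_j=G_{k,j}^\top\nabla\psi(\bar x_k),
\end{gather*}
with $G_{i,i}=I$. Note that $\|G_{j,i}\|\le\Gamma$.

On block $j$, let $P_i$ be the Taylor polynomial of $g_i$ at a stored point within distance $h$ of $\bar x_j$. Put $P(x,u)=\sum_i\phi_i(u)P_i(x)$ and $R=f-P$. Define $H_\emptyset(x)=x$ and $H_{iw}=DH_w\,P_i$. An edge $e$ has an input $u_e$, a duration $t_e$, and a vector $\tilde S$ at its first node. Set
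\[
\xi_e=\sum_{|w|\le2r}\tilde S_wH_w(\bar x_j),\qquad
Y_e=\sum_{|w|\le2r}\tilde S_wDH_w(\bar x_j),
\]
and give $e$ the labels
\begin{equation}\label{eq:labels}
\begin{aligned}
\alpha_e&=h\,J_jY_e^{-1}R(\xi_e,u_e)-\bar\alpha_j,\\
\beta_e&=h\,D_xR(\xi_e,u_e)^\top\pi_{j+1}-\bar\beta_j .
\end{aligned}
\end{equation}
Averages along a path always use the weights $t_e/h$, which sum to one. The constants $\bar\alpha_j,\bar\beta_j$ are chosen so that both labels average to zero along $\bar u$. For $u_j\in\U_j$, denote their averages by $a_j(u_j)$ and $b_j(u_j)$.

Next consider the dyadic intervals $I$ of integers whose two halves $I^-,I^+$ both meet $\{0,\dots,k-1\}$. Let $j_I$ be the first element of $I^+$. To an edge $e$ in block $j$ attach the number $w_e=h^{-2r-1}\ip{\pi_{j+1}}{\alpha_e}$, and the vector $z_e$ that has, for each $I$, the two components
\begin{equation}\label{eq:z}
\begin{aligned}
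z_{e,I}^-&=\mathbf 1_{j\in I^-}\,h^{-r-1}G_{j_I,j+1}\,\alpha_e,\\
z_{e,I}^+&=\mathbf 1_{j\in I^+}\,h^{-r}G_{j,j_I}^\top\,\beta_e .
\end{aligned}
\end{equation}
Let $w_j(u_j)$ and $z_j(u_j)$ be the averages along $u_j$, and let $z(u)=\sum_jz_j(u_j)$. Let $Q$ exchange the two components for each $I$, so that $Q$ is symmetric with norm one. The objective is
\begin{equation}\label{eq:F}
F(u)=\sum_jw_j(u_j)+\tfrac12\ip{z(u)}{Qz(u)} .
\end{equation}

\smallskip\noindent\textit{(d) Guessing and tracking:} A \emph{guess} consists of two edges $e_j,e_j'$ in each block. For every guess, set $\zeta=\sum_jz_{e_j}$ and $E_0=0$. Then, for $j=0,\dots,k-1$, compute
\begin{equation}\label{eq:track}
\begin{aligned}
u_j&\in\arg\max_{u'\in\U_j}\ w_j(u')+\ip{Q\zeta-4E_j}{z_j(u')},\\
E_{j+1}&=E_j+z_j(u_j)-z_{e_j'},
\end{aligned}
\end{equation}
breaking ties by a fixed rule. Each maximization is a longest-path problem in a layered graph. The edges $e_j$ determine where $F$ is linearized. The feedback through $E_j$ penalizes departures from the reference given by the edges $e'_j$.

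Every pattern and guess yields one admissible candidate $(u_0,\dots,u_{k-1})$. The planner simulates all candidates as in (a) and returns the best.

\section{Analysis}\label{sec:analysis}
We first show that $F$ describes the value to order $2r$, and then that stage (d) nearly maximizes $F$. In Lemmas~\ref{lem:block} and~\ref{lem:expansion}, the labels are the exact quantities \eqref{eq:labels}--\eqref{eq:z}. Errors in computing them are handled in the proof of Theorem~\ref{thm:main}.

Fix a pattern and an input $u$ with that pattern. Define
\[
A_j=\Phi_j^u(\bar x_j)-\bar x_{j+1},\qquad B_j=D\Phi_j^u(\bar x_j)-J_j .
\]

\begin{lemma}\label{lem:block}
We have $\alpha_e=O(h^{r+1})$, $\beta_e=O(h^r)$, $B_j=O(h^r)$, and
\begin{equation}\label{eq:block}
\begin{aligned}
A_j&=a_j(u_j)+O(h^{2r+1}),\\
B_j^\top\pi_{j+1}&=b_j(u_j)+O(h^{r+1}).
\end{aligned}
\end{equation}
Also, $\Phi^u_{jh,t}(\bar x_j)=\xi_e+O(h^{r+1})$ whenever $t$ lies in the cell of an edge $e$ of $u_j$.
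\end{lemma}
\begin{proof}
Shift time so that the block is $[0,h]$. All derivatives of the $P_i$ are $O(1)$ on the unit ball around $\bar x_j$. At distance $O(h)$ from $\bar x_j$, Taylor's theorem gives
\begin{equation}\label{eq:R}
R=O(h^r),\qquad D_xR=O(h^{r-1}).
\end{equation}
Let $x(t)$ and $\xi(t)$ solve $\dot x=f(x,u)$ and $\dot\xi=P(\xi,u)$ from $\bar x_j$. Let $X(t)$ and $Y(t)$ be their derivatives with respect to the initial point. Both curves stay within $O(h)$ of $\bar x_j$, and both matrices are $I+O(h)$.

Iterating the identity $\frac d{dt}H_w(\xi)=\sum_i\phi_i(u)H_{iw}(\xi)$ writes $\xi(t)$ as $\sum_{|w|\le2r}S_w(t)H_w(\bar x_j)$ plus $(2r+1)$-fold integrals of terms $H_w(\xi)$ with bounded weights. Differentiating in the initial point gives the analogous formula for $Y$. Each $H_w$ and $DH_w$ involved is a sum of a bounded number of compositions of derivatives of the $P_i$. Their norms are therefore $O(1)$, independently of $m$, and both remainders are $O(h^{2r+1})$. This has two consequences. First, on the cell of an edge $e$ of $u_j$,
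\begin{equation}\label{eq:cf}
\xi(t)=\xi_e+O(h^{2r+1}),\quad Y(t)=Y_e+O(h^{2r+1}).
\end{equation}
Second, $\xi(h)$ and $Y(h)$ agree for $u$ and $\bar u$ up to $O(h^{2r+1})$, because the two paths end with the same $\tilde S$. Since every retained edge lies on a path in $\U_j$, \eqref{eq:R} and \eqref{eq:cf} also give the bounds on the labels.

By \eqref{eq:R} and Gronwall's inequality, $x-\xi=O(h^{r+1})$. Hence
\[
\tfrac d{dt}(x-\xi)=D_xP(\xi,u)(x-\xi)+R(\xi,u)+O(h^{2r}),
\]
and variation of constants yields
\begin{equation}\label{eq:voc}
x(h)-\xi(h)=Y(h)\!\int_0^h\!Y^{-1}R(\xi,u)\,dt+O(h^{2r+1}).
\end{equation}
Since $D_xf$ is Lipschitz, we also have
\begin{multline*}
\tfrac d{dt}(X-Y)=D_xP(\xi,u)(X-Y)\\+\big(D_xR(\xi,u)+O(h^{r+1})\big)X .
\end{multline*}
It follows that $X-Y=O(h^r)$, and then that
\begin{equation}\label{eq:jac}
X(h)-Y(h)=\int_0^hD_xR(\xi,u)\,dt+O(h^{r+1}).
\end{equation}
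Applied to $\bar u$, this shows that $Y(h)=J_j+O(h^r)$ for $\bar u$, hence also for $u$. Thus $B_j=O(h^r)$, and $Y(h)$ may be replaced by $J_j$ in front of the integral in \eqref{eq:voc}. Now subtract from \eqref{eq:voc} and \eqref{eq:jac} the same identities for $\bar u$, and use \eqref{eq:cf} in the integrals. This gives \eqref{eq:block}. The last claim follows from $x-\xi=O(h^{r+1})$ and \eqref{eq:cf}.
\end{proof}

Let $y_j=\Phi^u_{0,jh}(0)-\bar x_j$ be the deviation from the reference trajectory. We abbreviate $a_j(u_j)$ and $b_j(u_j)$ to $a_j$ and $b_j$.

\begin{lemma}\label{lem:expansion}
We have $y_j=O(h^r)$ and
\begin{align}
y_j&=\sum_{i<j}G_{j,i+1}a_i+O(h^{2r-1}),\label{eq:y}\\
v(u)&=v(\bar u)+h^{2r+1}F(u)+O(h^{2r}).\label{eq:v}
\end{align}
\end{lemma}
\begin{proof}
The points $\bar x_j$ follow the flow of $u$ up to the jumps $-A_j=O(h^{r+1})$. Since $k=O(1/h)$, we get $y_j=O(h^r)$. As $D^2\Phi_j^u=O(h)$,
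\[
y_{j+1}=J_jy_j+A_j+B_jy_j+O(h^{2r+1}).
\]
Solving this recursion and using \eqref{eq:block},
\begin{equation}\label{eq:rec}
y_j=\sum_{i<j}G_{j,i+1}(a_i+B_iy_i)+O(h^{2r}).
\end{equation}
The terms $B_iy_i$ contribute $O(h^{2r-1})$ in total, which proves \eqref{eq:y}.

Next, $v(u)-v(\bar u)=\ip{\nabla\psi(\bar x_k)}{y_k}+O(h^{2r})$. By \eqref{eq:rec} and \eqref{eq:block}, this equals
\[
\sum_j\ip{\pi_{j+1}}{a_j}+\sum_j\ip{b_j}{y_j}+O(h^{2r}).
\]
The first sum is $h^{2r+1}\sum_jw_j(u_j)$. In the second, substitute \eqref{eq:y}. The error is $O(h^{3r-2})$, which is $O(h^{2r})$ because $r\ge2$. Every pair $i<j$ satisfies $i\in I^-$ and $j\in I^+$ for exactly one $I$, and then $G_{j,i+1}=G_{j,j_I}G_{j_I,i+1}$. Therefore
\[
\sum_{i<j}\ip{b_j}{G_{j,i+1}a_i}=h^{2r+1}\sum_I\ip{z_I^+(u)}{z_I^-(u)},
\]
and the last sum is $\frac12\ip{z(u)}{Qz(u)}$.
\end{proof}

The next lemma holds for arbitrary edge labels $w_e,z_e$. Although the quadratic part of $F$ may be of order $k^2$, the loss in stage (d) is only of order $k$.

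\begin{lemma}\label{lem:track}
If $|z_e|\le\Lambda$ for all edges, then some guess produces a candidate $u$ with $F(u)\ge\max F-11k\Lambda^2$.
\end{lemma}
\begin{proof}
Let $u^*$ maximize $F$ on the product, and put $z_j^*=z_j(u_j^*)$ and $z^*=\sum_jz_j^*$. Draw all edges of the guess independently, taking $e_j$ and $e_j'$ from the path $u_j^*$ with probabilities $t_e/h$. Then $z_{e_j}$ and $z_{e_j'}$ have mean $z_j^*$. With $\zeta'=\sum_jz_{e_j'}$,
\begin{equation}\label{eq:var}
\E|\zeta-z^*|^2=\E|\zeta'-z^*|^2\le k\Lambda^2 .
\end{equation}
Let $u$ be the resulting candidate, $\delta_j=z_j(u_j)-z_j^*$ and $\delta=\sum_j\delta_j$. Comparing $u_j$ with $u_j^*$ in \eqref{eq:track} gives
\[
w_j(u_j)-w_j(u_j^*)+\ip{Q\zeta}{\delta_j}\ge4\ip{E_j}{\delta_j}.
\]
Sum over $j$ and expand \eqref{eq:F} around $z^*$. Since $\|Q\|=1$,
\begin{align}
&F(u)-F(u^*)\notag\\
&\quad\ge4\sum_j\ip{E_j}{\delta_j}-|\zeta-z^*||\delta|-\tfrac12|\delta|^2\notag\\
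&\quad\ge4\sum_j\ip{E_j}{\delta_j}-\tfrac12|\zeta-z^*|^2-|\delta|^2 .\label{eq:gap}
\end{align}
The vector $E_j$ depends only on $\zeta$ and $e_0',\dots,e_{j-1}'$, so it is independent of $e_j'$. Using also $|E_{j+1}-E_j|\le2\Lambda$, we obtain
\begin{align*}
\E\ip{E_j}{\delta_j}&=\E\ip{E_j}{E_{j+1}-E_j}\\
&\ge\tfrac12\E\big(|E_{j+1}|^2-|E_j|^2\big)-2\Lambda^2 .
\end{align*}
The first term of \eqref{eq:gap} thus has mean at least $2\E|E_k|^2-8k\Lambda^2$. On the other hand, $\delta=E_k+\zeta'-z^*$, so $\E|\delta|^2\le2\E|E_k|^2+2k\Lambda^2$. The terms in $E_k$ cancel, and \eqref{eq:var} gives $\E F(u)\ge F(u^*)-10.5\,k\Lambda^2$. Some guess does at least as well as the mean.
\end{proof}

To count model calls, let $\mathcal R$ be the set of states that admissible inputs reach at times in $[0,T]$. Let $\mathcal N(\delta)$ be the least number of balls of radius $\delta$ that cover $\mathcal R$.

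\begin{theorem}\label{thm:entropy}
Under Assumption~\ref{ass}, for $0<\delta\le1/2$,
\[
\log\mathcal N(\delta)\le C\,\delta^{-2/(2r+1)}\log(1/\delta).
\]
\end{theorem}
\begin{proof}
Carry out (b) and (c) with exact data, with one fixed $\bar u$ per pattern and with Taylor polynomials centered at the $\bar x_j$. By Lemma~\ref{lem:finite}, it suffices to consider $u\in\U$, at the price of an error $O(h^{2r+1})$. Let $t$ lie in block $j$, in the cell of an edge $e$ of $u_j$. The flow from $jh$ to $t$ has derivative $I+O(h)$. Lemmas~\ref{lem:block} and~\ref{lem:expansion}, together with $2r-1\ge r+1$, give
\[
x(t)=\xi_e+\sum_{i<j}G_{j,i+1}a_i+O(h^{r+1}).
\]
Draw independent edges $e_i$ from the paths $u_i$ with the averaging weights. Then
\[
\E\Big|\sum_{i<j}G_{j,i+1}(\alpha_{e_i}-a_i)\Big|^2\le Ckh^{2r+2}=O(h^{2r+1}).
\]
Hence $x(t)$ is within $Ch^{r+1/2}$ of a point $\xi_e+\sum_{i<j}G_{j,i+1}\alpha_{e_i}$. Such a point is specified by a pattern and at most $k$ edges, so there are at most $h^{-C_0k}$ of them. Take the largest allowed $h$ with $Ch^{r+1/2}\le\delta$.
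\end{proof}

We can now state the main result. Recall $\nu$ from \eqref{eq:nu}, and set
\begin{equation}\label{eq:K}
\begin{aligned}
\Kt&=\min\{\nu,\ \eps^{-1/(2r)}\},\\
\Kc&=\min\{\nu,\ \eps^{-2/(r(2r+1))}\}.
\end{aligned}
\end{equation}
Since $r\ge2$, the second exponent is strictly smaller than the first.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and $0<\eps\le1/2$. For all $m$, $N$ and $\Delta$, a single deterministic planner returns an $\eps$-optimal input in running time at most
\[
(mN)^{C_0}\exp\big(C\,\Kt\log^2(1/\eps)\big),
\]
using at most $\exp\big(C\,\Kc\log^2(1/\eps)\big)$ model calls.
\end{theorem}
\begin{proof}
\textit{Errors in the labels.} The planner obtains each $\bar x_j$ with error $O(h^{2r})$. Euler's method for the variational equation, with cached derivatives, gives $J_j$ with error $O(h^{r+1})$. Expanding the products and using $\|G_{j,i}\|\le\Gamma$, the error in $G_{j,i}$ is at most
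\[
\Gamma\big((1+C\Gamma h^{r+1})^k-1\big)=O(h^r).
\]
The same order holds for $\pi_j$. The quantities $\xi_e$, $Y_e$ and $R(\xi_e,u_e)$ have error $O(h^{2r})$, and $D_xR(\xi_e,u_e)$ has error $O(h^r)$. By \eqref{eq:R}, the errors in $\alpha_e$ and $\beta_e$ are therefore $O(h^{2r+1})$ and $O(h^{r+1})$.

Each block belongs to $O(\log k)$ dyadic intervals. So $|z_e|=O(\sqrt{\log k})$, the error in $z_e$ is $O(h\sqrt{\log k})$, and the error in $w_e$ is $O(1)$. The computed objective thus differs from the exact $F$ by $O(k+k^2h\log k)=O(k\log k)$.

All these tolerances, and \eqref{eq:R}, remain valid if the model answers and the numerical steps of (a) and (c) are rounded to $C\log(m/h)$ bits. Stage (d) is executed exactly on the rounded labels.

\textit{Near-optimality.} Consider the pattern of the best input in $\U$. Apply Lemma~\ref{lem:track} to its computed labels, with $\Lambda^2=O(\log k)$. Some candidate then maximizes the exact $F$ up to $O(k\log k)$. By \eqref{eq:v} and Lemma~\ref{lem:finite}, its value is at least $v^*_\Delta-Ch^{2r}\log(1/h)$. The final comparison of candidates loses another $O(h^{2r})$. Accuracy $\eps$ is therefore reached with
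\begin{equation}\label{eq:h}
1/h\le C\big(\eps^{-1}\log(1/\eps)\big)^{1/(2r)} .
\end{equation}
If $\nu\le\eps^{-1/(2r)}$, we keep this $h$ but skip (b)--(d), and simulate every input in $\U$ as in (a). This also gives accuracy $\eps$.

\textit{Model calls.} The cache is consulted only at Euler iterates and at the computed points $\xi_e$. The former are within $O(h^{2r})$ of $\mathcal R$. For the latter, choose a path in $\U_j$ through $e$ and follow $\bar u$ on the other blocks. This input is admissible, so Lemma~\ref{lem:block} places $\xi_e$ within $O(h^{r+1})$ of $\mathcal R$. As $h\le1/C$, every stored point is within $h^2/4$ of $\mathcal R$. Stored points are more than $h^2$ apart, so there are at most $\mathcal N(h^2/4)$ of them. By Theorem~\ref{thm:entropy} and \eqref{eq:h}, the logarithm of this number is at most
\[
C\eps^{-2/(r(2r+1))}\log^2(1/\eps).
\]
If $\Kc=\nu$, the planner enumerates $\U$ and makes at most $(n_c+1)|\U|$ calls. Lemma~\ref{lem:finite} then gives the bound.

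\textit{Running time.} There are at most $h^{-C_0k}$ patterns and guesses. Each takes time polynomial in $m$, $N$, $1/h$ and the size of the cache. Here we use that $H_w$ and $DH_w$ involve a bounded number of tensors of order at most $r$. By \eqref{eq:h}, $k\log(1/h)\le C\eps^{-1/(2r)}\log^2(1/\eps)$. When $\U$ is enumerated, Lemma~\ref{lem:finite} applies instead. Since $\Kc\le\Kt$, the cache does not affect the bound.
\end{proof}

Because $C$ is polynomial in $T$ and $\Gamma$, the result carries over to the infinite-horizon discounted criterion used in optimistic planning. The discount factor per sample is $\gamma=\exp(-\lambda/N)$.

\begin{corollary}\label{cor:disc}
Fix a rational $\lambda>0$ and let
\[
v(u)=\int_0^\infty\exp(-\lambda t)\sum_i\phi_i(u)\rho_i(x)\,dt ,
\]
where the $\rho_i$ obey the same bounds as the $g_i$. Let Assumption~\ref{ass} hold, with (iii) valid for all $0\le s\le t<\infty$ and a fixed $\Gamma$. Then Theorem~\ref{thm:main} holds with a higher fixed power of $\log(1/\eps)$, and with constants that also depend on $\lambda$.
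\end{corollary}
\begin{proof}
Truncate at a horizon $T$ of order $\log(1/\eps)$, large enough that the tail of every input is at most $\eps/4$ in absolute value. Add a clock and the accumulated reward to the state, extending the discount function to negative clock values with bounded derivatives. The augmented flows are $O(\Gamma T)$-Lipschitz. Apply Theorem~\ref{thm:main} with accuracy $\eps/2$, and hold the last input forever.
\end{proof}

The condition on the flows concerns only inputs that respect the dwell time. The system may be unstable under faster switching.

\section{Lower bounds}\label{sec:lower}
We give two families of problems, one for each resource. Both have $T=1$ and $\ell=L=\Gamma=2$, and both exist in the hybrid and in the switched case. In this section, constants depend only on $r$ unless stated otherwise, and $h,k$ are new parameters.

Take $\phi_1=1$ and $\phi_2=\omega$. In the hybrid case, $\omega=2c-1$. In the switched case, $\omega=1$ for $d=0$ and $\omega=-1$ otherwise. For an integer $1\le k\le\nu/4$, put
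\[
h=\frac1N\Big\lfloor\frac N{2k}\Big\rfloor\in\Big[\frac1{4k},\frac1{2k}\Big].
\]
Any choice of signs $\omega=\pm1$ on the $2k$ intervals $[(j-1)h,jh)$ is realized by an admissible input. In the hybrid case the mode need never change, and in the switched case each interval has at least $\Delta$ samples.

Let $\theta(t)$ be proportional to $t^{r+1}(1-t)^{r+1}$ on $[0,1]$ and zero elsewhere, with integral one. Put $\theta_j(s)=\theta(s/h-j+1)$. The state is $(s,y,V)\in\R\times\R^k\times\R$, the value is $\psi=V$, and
\begin{equation}\label{eq:write}
\dot s=1,\qquad \dot y_j=\kappa\,\omega\,h^r\theta_j(s)\quad(1\le j\le k),
\end{equation}
where $\kappa\in(0,1)$ is a small rational constant. The $\theta_j$ have supports with disjoint interiors, so the derivatives of this field up to order $r$ are $O(\kappa)$ uniformly in $k$. Define
\[
\sigma_j=\frac1h\int_0^1\omega(t)\theta_j(t)\,dt\in[-1,1],\qquad1\le j\le2k,
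\]
and let $\sigma$ and $\sigma'$ collect the first and last $k$ of these numbers. All sign vectors $\sigma,\sigma'$ are attainable. From time $kh\le1/2$ on, $y=\kappa h^{r+1}\sigma$.

The two families differ in the equation for $V$. In both, its right side and the derivatives up to order $r$ are $O(\kappa)$, and they vanish for $s\notin[0,1]$. Assumption~\ref{ass} then holds for small $\kappa$.

\subsection{Model calls}
\begin{theorem}\label{thm:calls}
There is $c_0>0$, depending only on $r$, such that the following holds for all $N$, $\Delta$ and $0<\eps\le1/2$, in the hybrid and in the switched case. Suppose a randomized planner makes at most $n$ model calls. Suppose it is $\eps$-optimal with probability at least $1/2$ on every problem satisfying Assumption~\ref{ass} with $T=1$, $\ell=L=\Gamma=2$ and $m\le\Kc+2$. Then
\[
n\ge\tfrac12\exp\big(\lfloor c_0\Kc\rfloor/8\big)-1 .
\]
\end{theorem}
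\begin{proof}
Let $c_0\le1/4$ and $k=\lfloor c_0\Kc\rfloor$; we may assume $k\ge1$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $\exp(-k/8)$ of $\{\pm1\}^k$. Greedy selection gives a set $\mathcal C$ of at least $\exp(k/8)$ sign vectors at mutual Euclidean distance at least $\sqrt k$.

Put $\delta=\kappa h^{r+1}\sqrt k/2$. The open balls of radius $\delta$ around the points $y^*\in\kappa h^{r+1}\mathcal C$ are disjoint. For each such point, define a problem by
\[
\dot V=\kappa\,\theta(2s-1)\,\delta^r\big(1-|y-y^*|^2/\delta^2\big)_+^{r+1}.
\]
The derivative bounds hold because $y\mapsto(1-|y|^2)_+^{r+1}$ has derivatives up to order $r$ bounded independently of $k$. The optimal value is $\kappa\delta^r/2$, which is at least a constant times $k^{-r(2r+1)/2}$. By \eqref{eq:K}, $\eps\le(c_0/k)^{r(2r+1)/2}$, so the optimal value exceeds $\eps$ if $c_0$ is small. An input has value zero unless its final $y$ lies in the ball around $y^*$.

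Fix the random seed, and run the planner on the problem with $\dot V=0$. At most $n$ balls contain the $y$-component of a queried point. At most one contains the final $y$ of the returned input. For every other $y^*$, the planner receives the same answers, returns the same input, and fails. Averaging over the seed and a uniform $y^*$ gives $1/2\le(n+1)/|\mathcal C|$.
\end{proof}

The same packing shows that the exponent in Theorem~\ref{thm:entropy} is optimal.

\subsection{Running time}
We use two published results. First, ETH implies that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ \cite{ipz}. Second, the quasilinear PCP theorem \cite{bensasson,dinur} provides absolute constants $a,\eta_0>0$ and a polynomial-time map with the following property. It sends a 3-CNF formula with $n$ clauses to one with $M=O(n\log^an)$ clauses. If the original is satisfiable, so is the new formula. Otherwise, every assignment violates at least $\eta_0M$ of the new clauses.

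\begin{theorem}\label{thm:time}
Assume ETH. Fix rationals $\mu_1>\mu_2\ge0$, and let $N=\lceil\eps^{-\mu_1}\rceil$ and $\Delta=\lceil\eps^{-\mu_2}\rceil$. In either the hybrid or the switched case, consider the problems satisfying Assumption~\ref{ass} with $T=1$ and $\ell=L=\Gamma=2$. No deterministic planner finds an $\eps$-optimal input for all of them, and all small $\eps$, in time
\[
\mathrm{poly}(m,N)\,\exp\big(O(\Kt/\log^{a+1}(1/\eps))\big).
\]
This holds even if the planner receives explicit formulas for the model.
\end{theorem}
\begin{proof}
Apply the PCP map to a formula with $n$ clauses. Repeat literals if needed so that each clause has three, and let $k=5M$. Use one coordinate of $\sigma\in\{\pm1\}^k$ for each variable, and one more coordinate, denoted $\sigma_\star$, for the value ``true''. A literal is then a coordinate or its negative, and it is true when it equals $\sigma_\star$.

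For a clause with literals $l_1,l_2,l_3$ and their sum $l$, consider
\begin{multline}\label{eq:clause}
|l_1-l_2|+|l_2-l_3|+|l_1-l_3|\\+|l-\sigma_\star|+|l+3\sigma_\star| .
\end{multline}
As $l\sigma_\star$ takes the values $-3,-1,1,3$, the first three terms sum to $0,4,4,0$, and the last two sum to $4,4,4,8$. So \eqref{eq:clause} equals $8$ if the clause is satisfied and $4$ otherwise.

Let $A$ be the $k\times k$ matrix whose rows $A_j$ are the five linear forms of each clause. These rows have norm at most $6$. A bilinear form on a product of cubes is maximized at vertices, and $\max_{\sigma'}\ip{\sigma'}{A\sigma}=\|A\sigma\|_1$. Hence the maximum of $\ip{\sigma'}{A\sigma}$ over $\sigma,\sigma'\in[-1,1]^k$ is $8M$ in the satisfiable case, and at most $8M-4\eta_0M$ otherwise.

Fix a $C^r$ piecewise polynomial $\chi$ with rational coefficients, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Complete \eqref{eq:write} with
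\[
\dot V=\kappa\,\omega\,h^r\sum_{j=1}^k\theta_{k+j}(s)\,\ip{A_j}{y/h}\,\chi(|y/h|^2).
\]
At most one term is active at each $s$. It equals $\kappa\omega h^r$ times a function of $(s/h,y/h)$ whose derivatives up to order $r$ are bounded independently of $k$. The derivative bounds therefore hold. Along trajectories $|y/h|\le\kappa h^r\sqrt k\le1$, so
\[
v(u)=\kappa^2h^{2r+1}\ip{\sigma'}{A\sigma}.
\]
The two cases are thus separated by a gap of $4\eta_0M\kappa^2h^{2r+1}$, which is at least a constant times $k^{-2r}$.

With $N$ and $\Delta$ as in the statement, $\Kt$ is within constant factors of a positive power of $1/\eps$. Choose $\eps$ so that $C_1k\le\Kt\le C_2k$, where $C_1\ge4$ is large and $C_2$ may depend on $\mu_1,\mu_2$. Then $k\le\nu/4$, and $\eps\le(C_1k)^{-2r}$ is below the gap. Also, $m$, $N$ and $1/\eps$ are polynomial in $k$, and $\log(1/\eps)$ has the order of $\log k$.

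Model calls, and the value of a given input, can be computed in polynomial time. The value of an $\eps$-optimal input decides satisfiability. The supposed planner would therefore decide it in time $\mathrm{poly}(n)\exp(O(k/\log^{a+1}k))=2^{o(n)}$, contradicting ETH.
\end{proof}

In both families, $V$ accumulates a running reward that vanishes after time one. Multiplying this reward by $\exp(\lambda s)$ and decreasing $\kappa$ gives the same lower bounds in the setting of Corollary~\ref{cor:disc}, with constants that also depend on $\lambda$.

Together, Theorems~\ref{thm:main}, \ref{thm:calls} and~\ref{thm:time} identify $\Kc$ and, under ETH, $\Kt$ as the logarithms of the two worst-case costs, up to powers of $\log(1/\eps)$. The dwell time enters only through $\nu$. In the hybrid case, $\nu$ does not depend on it. In the switched case $\nu=\lceil1/\tau\rceil$. For example, take $r=2$, $\tau\approx\eps^\mu$ with $\mu>0$, and sufficiently fast sampling. The exponents of time and calls are then $\min\{\mu,1/4\}$ and $\min\{\mu,1/5\}$. For $1/5<\mu<1/4$, the constraint lowers the first exponent and leaves the second unchanged.

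\section{Conclusion}\label{sec:conc}
For $C^r$ systems with $r\ge2$ and finitely many input features, we determined the dimension-free exponents of $\eps$-optimal planning under a dwell-time constraint on a fixed horizon. They are $2/(r(2r+1))$ for model calls and, assuming ETH, $1/(2r)$ for running time. One planner attains both. These are asymptotic worst-case results: the graphs grow very quickly with $r$ and $\ell$, and we make no claim about practical performance. It remains open to close the logarithmic gaps, and to find the exponents when the dynamics depend on the continuous input in an arbitrary smooth way.

\end{document}
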